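# Parallel-Cut Ellipsoids under Bounded Noise: Exact Rates with Fixed and with Updated Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the parallel-cut ellipsoid algorithm on a stream of linear measurements with bounded noise. The dimension $n\ge2$ is fixed, the measurement vectors are bounded and persistently exciting, and the noise comes within $z$ of each of its bounds with conditional probability of order $z^\alpha$.

If the bounds stay fixed and each cut receives the volume-minimizing weight (the Fogel–Huang algorithm), every semi-axis after $T$ cuts has exact order $T^{-1/(2\alpha+2)}$ in probability. If the bounds are first tightened to the current ellipsoid, the exact order is $T^{-1/\alpha}$, that of the feasible set itself. No choice of weights can replace this update. With fixed bounds, the best exponent valid at all large times is $1/(2\alpha+1)$ if weights are never revised, and the best exponent with hindsight is $1/(2\alpha)$. For uniform noise the four exponents are $1/4$, $1/3$, $1/2$ and $1$.

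We also give three two-sided inequalities in the plane on which every fixed-bound method needs exponentially many steps, if it starts from unit weights, raises one weight at a time and never increases the volume.

**Key words.** Ellipsoid algorithm, parallel cuts, bound updates, set-membership estimation, rate of convergence.

## 1 Introduction

Our problem is to maintain a small ellipsoid around the solutions of a system

$$l_t\le a_t^Tx\le u_t,\qquad t=1,2,\ldots,\tag{1}$$

whose inequalities arrive one at a time. Here $x\in R^n$ and $n\ge2$. The system comes from measurements $r_t=a_t^Tx^*+w_t$ of an unknown point $x^*$, with errors $|w_t|\le1$, so that $l_t=r_t-1$ and $u_t=r_t+1$. We know a number $R>\|x^*\|$. Let $P_T$ be the set of points with $\|x\|\le R$ that satisfy the first $T$ inequalities.

For any weights $d_t\ge0$, the set $P_T$ lies in $E(d):=\{x:q(x)\le0\}$, where

$$q(x):=d_0(\|x\|^2-R^2)+\sum_{t=1}^Td_t(a_t^Tx-l_t)(a_t^Tx-u_t).\tag{2}$$

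Burrell and Todd [3] used this representation in the ellipsoid method, and Liao and Todd [9] treated that method as coordinate descent on the volume of $E(d)$. Later developments are in [7, 14]. These algorithms also *update the bounds*: a side of a slab that lies far from the current ellipsoid is moved inward. Liao and Todd argue that this is necessary, because without it a single step can make arbitrarily little progress. Their argument does not determine what happens over a whole run.

The same two versions are standard in set-membership identification. Fogel and Huang [6] keep the bounds fixed and choose each new weight to minimize the volume. Many other rules for the weights have followed [4, 5]. Belforte, Bona and Cerone [2] tighten the bounds first, which gives the minimum-volume parallel cut of Todd [13]; see [11].

Convergence of fixed-bound algorithms is studied in [4, 6, 10]. Rates are known for the exact set $P_T$, whose diameter is about $1/T$ for uniform noise [1, 8]. Rangan and Goyal [12] obtain nearly this rate with a recursive point estimate, which provides no enclosure. We know of no earlier determination of the rate of either recursive ellipsoid.

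Let $(\mathcal F_t)$ be a filtration such that $a_t$ is $\mathcal F_{t-1}$-measurable and $w_t$ is $\mathcal F_t$-measurable. Thus $a_t$ may depend on earlier errors, as in closed-loop identification. We assume $\|a_t\|\le1$ and the following.

**(A1)** There are $\alpha,c_w,C_w>0$ such that, for $\sigma=\pm1$ and $0<z\le1$,

$$c_wz^\alpha\le\Pr[\sigma w_t\ge1-z\mid\mathcal F_{t-1}]\le C_wz^\alpha .$$

**(A2)** There are an integer $p$ and $\kappa,\omega\in(0,1]$ such that, for every $t$ and every $\mathcal F_t$-measurable unit vector $v$,

$$\Pr\big[\,|v^Ta_j|\ge\kappa\text{ for some }t<j\le t+p\ \big|\ \mathcal F_t\big]\ge\omega .$$

Uniform noise satisfies (A1) with $\alpha=1$. Condition (A2) is an excitation condition of the kind used in [8]. It holds with $p=2$ for independent, identically distributed vectors that are independent of the noise and have a nonsingular second moment.

We write $X_T\asymp b_T$ if for every $\eta>0$ there is a $K$ such that $\Pr[b_T/K\le X_T\le Kb_T]\ge1-\eta$ for all large $T$. Under (A1) and (A2) we obtain matching upper and lower bounds for the longest semi-axis.

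| Method | Order | Uniform noise | Theorem |
|---|---|---|---|
| Fixed bounds, volume-minimizing steps | $T^{-1/(2\alpha+2)}$ | $T^{-1/4}$ | 3.4 |
| Fixed bounds, best weights that are never revised | $T^{-1/(2\alpha+1)}$ | $T^{-1/3}$ | 4.2 |
| Fixed bounds, best weights with hindsight | $T^{-1/(2\alpha)}$ | $T^{-1/2}$ | 4.1 |
| Updated bounds, volume-minimizing steps | $T^{-1/\alpha}$ | $T^{-1}$ | 3.2 |

The second row concerns bounds that hold almost surely at all large times. The other rows are in the sense of $\asymp$.

Thus the update lets an algorithm that stores $O(n^2)$ numbers match the order of the exact feasible set. Without it, uniform noise requires order $\varepsilon^{-4}$ measurements, instead of $\varepsilon^{-1}$, for the volume-minimizing algorithm to reach accuracy $\varepsilon$. The constants behind the table may be exponential in $n$ and $p$. Theorem 4.3 gives a variant with explicit polynomial constants, at the cost of a logarithm.

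Section 2 states the two algorithms and estimates a single step. Section 3 determines their rates. The main point there is Lemma 3.3: a badly placed center causes large steps, but these steps put so much weight on loose constraints that they give no lasting benefit. Section 4 treats other choices of weights, and ends with an exponential lower bound for finite systems.

## 2 The Algorithms

Write the current quadratic as

$$q(x)=(x-x_c)^TB(x-x_c)-f,$$

and let $M:=fB^{-1}$. The semi-axes of $E=\{q\le0\}$ are the square roots of the eigenvalues of $M$. We denote the longest by $\operatorname{rad}(E)$.

Suppose we add $\lambda((a^Tx-r)^2-s^2)$ to $q$, where $a\ne0$ and $\lambda\ge0$. Put

$$h:=a^TB^{-1}a,\qquad\gamma:=fh,\qquad\theta:=\lambda h,\qquad y:=r-a^Tx_c .$$

Completing the square, as in [9], gives $B^+=B+\lambda aa^T$ and

$$x_c^+=x_c+\frac{\theta y}{1+\theta}\,\frac{Ma}{\gamma},\qquad
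\varphi:=\frac{f^+}{f}=1+\frac\theta\gamma\Big(s^2-\frac{y^2}{1+\theta}\Big).\tag{3}$$

The *gain* of the step is

$$G:=\ln\det M-\ln\det M^+=\ln(1+\theta)-n\ln\varphi .\tag{4}$$

**Algorithm 2.1** (fixed bounds [6])

- Initialization. Set $q(x)=\|x\|^2-R^2$.
- For $t=1,2,\ldots$, take $a=a_t$, $r=r_t$, $s=1$, and make the step with the $\theta\ge0$ that maximizes $G$. If $a_t=0$, do nothing. □

**Algorithm 2.2** (updated bounds [2, 13])

Proceed as in Algorithm 2.1, but let $r$ and $s$ be the midpoint and half-length of

$$[l_t,u_t]\cap[a_t^Tx_c-\sqrt\gamma,\ a_t^Tx_c+\sqrt\gamma].\qquad\square$$

Each step takes $O(n^2)$ operations, and both algorithms produce ellipsoids $E_t\supseteq P_t$. By (A1), $|w_t|<1$ almost surely, so $q(x^*)$ stays negative and $s>0$. Hence $\varphi$ is bounded away from zero and grows linearly as $\theta\to\infty$. Since $n\ge2$, a maximizer of $G$ exists.

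**Lemma 2.1** *In both algorithms $G\ge0$ and $e^{-G-1}M\preceq M^+\preceq2M$.*

**Proof.** The choice $\theta=0$ has gain zero, so we may suppose that the maximizer is positive. Then $\varphi'=\varphi/(n(1+\theta))$. Since $\varphi$ is convex in $\theta$,

$$1=\varphi(0)\ge\varphi-\theta\varphi'\ge(1-1/n)\varphi .$$

Thus $\varphi\le2$ and $\varphi^{n-1}\le e$. From $B\preceq B^+\preceq(1+\theta)B$ we obtain

$$\varphi M\succeq M^+\succeq\frac{\varphi}{1+\theta}M=e^{-G}\varphi^{1-n}M.\qquad\square$$

At step $t$ let $\xi:=a_t^T(x^*-x_c)$. Then $|\xi|\le\sqrt\gamma$ and $r_t-a_t^Tx_c=w_t+\xi$. Applying (A1) with $\sigma$ equal to the sign of $\xi$ (either sign if $\xi=0$), we have

$$\Pr\big[\,|r_t-a_t^Tx_c|\ge1-z\mid\mathcal F_{t-1}\big]\ge c_wz^\alpha,\qquad0<z\le1.\tag{5}$$

**Lemma 2.2** *Suppose $|r_t-a_t^Tx_c|\ge1-z$, where $z>0$.*

*(i) In Algorithm 2.1, if $z\le\min\{\gamma,1\}/(4n)$, then $G\ge z/8$.*

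*(ii) In Algorithm 2.2, if $z\le\sqrt\gamma/(2n)$, then $G\ge1/(20n)$.*

**Proof.** (i) With $\theta_0:=y^2-1$, formula (3) becomes

$$\varphi=1+\frac{\theta(\theta-\theta_0)}{\gamma(1+\theta)}.\tag{6}$$

Here $\theta_0\ge-2z$. The trial value $\theta=z$ gives $\varphi\le1+3z/(4n)$. Hence $G\ge z-z^2/2-3z/4\ge z/8$.

(ii) Write the updated interval as $a_t^Tx_c+\sqrt\gamma\,[\nu',\nu]$. By symmetry we may assume $-1\le\nu'\le\nu\le1/(2n)$. Then

$$\varphi=1-\theta\nu\nu'+\frac{\theta^2(\nu+\nu')^2}{4(1+\theta)}\le1+\frac\theta{2n}+\theta^2.\tag{7}$$

The trial value $\theta=1/(5n)$ gives $G\ge\theta/2-(n+\frac12)\theta^2\ge\theta/4$. □

For the lower bound we need the actual step length of Algorithm 2.1. Call a step *narrow* if $\gamma\le1/100$, and *wide* otherwise. Define

$$W:=\max\{0,\ \theta_0+\gamma/n\},\qquad W^*:=(1+|\xi|)^2-1+\gamma/n .$$

At a narrow step, $W\le W^*\le\min\{1/4,\ 3|\xi|+\gamma\}$.

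**Lemma 2.3** *At a narrow step of Algorithm 2.1,*

$$\frac W3\le\theta\le\frac{2W}3,\qquad\ln\varphi\le W-\frac{W^2}{18\gamma}.$$

*Moreover, $\theta>0$ only if $|w_t|>1-|\xi|-\gamma$.*

**Proof.** By (4) and (6), $G'(\theta)$ has the sign of

$$(n\theta_0+\gamma)-(2n+\theta_0-\gamma)\theta-(n-1)\theta^2 .$$

This expression decreases for $\theta\ge0$. So $\theta=0$ if $W=0$. Otherwise $-\gamma/n<\theta_0\le W$, and

$$\theta=\frac{nW}{2n+\theta_0-\gamma+(n-1)\theta}.$$

The denominator is at least $3n/2$, so $\theta\le2W/3$. It is then at most $3n$, so $\theta\ge W/3$.

Next, $\theta-\theta_0\le\gamma-W/3$ and $\theta/(1+\theta)\ge W/6$. Substitution in (6) gives the bound on $\ln\varphi$. Finally, $W>0$ implies $|w_t+\xi|>1-\gamma$. □

## 3 Complexity Analysis

We assume (A1) and (A2) throughout this section. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $n$, $R$, $R-\|x^*\|$ and the constants in the assumptions, but not on $T$ or $\varepsilon$. A *block* is a run of $p$ consecutive steps.

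We first bound the nonincreasing quantity $\rho_t:=(\det M_t)^{1/(2n)}$, the geometric mean of the semi-axes.

**Lemma 3.1** *Let $\beta=2\alpha+2$ for Algorithm 2.1 and $\beta=\alpha$ for Algorithm 2.2. For $0<\varepsilon\le1$,*

$$\Pr[\rho_T>\varepsilon]\le\frac C{T\varepsilon^\beta}.$$

**Proof.** Consider a block starting at a time $t$ with $\rho_t>\varepsilon$. Let $\hat G$ be the smaller of $1$ and its total gain. Let $v$ be the direction of a longest axis of $E_t$.

With conditional probability at least $\omega$, the block has a first index $j$ with $|v^Ta_j|\ge\kappa$. This index is recognized before $w_j$ is drawn. If the gain accumulated in the block before step $j$ is at least $1$, then $\hat G=1$. Otherwise Lemma 2.1 gives $\gamma\ge e^{-p}\kappa^2\varepsilon^2$ at step $j$. We then apply (5) and Lemma 2.2, with $z=c\varepsilon^2$ for Algorithm 2.1 and $z=c\varepsilon$ for Algorithm 2.2. In both cases

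$$\mathbb E[\hat G\mid\mathcal F_t]\ge c\varepsilon^\beta .$$

Divide time into consecutive blocks. The values of $\hat G$ over the blocks that start with $\varepsilon<\rho\le2\varepsilon$ sum to at most $2n\ln2+1$. The expected number of such blocks is therefore at most $C\varepsilon^{-\beta}$. In the same way, the expected number that start with $\rho>1$ is at most $C$.

Summing over the scales $\varepsilon,2\varepsilon,4\varepsilon,\ldots$, the expected number of blocks that start with $\rho>\varepsilon$ is at most $C\varepsilon^{-\beta}$. Markov's inequality completes the proof. □

Let $\delta_t:=1-w_t^2$, so that $1-|w_t|\le\delta_t\le2(1-|w_t|)$. By (A1),

$$\Pr[\delta_t\le z\mid\mathcal F_{t-1}]\le2C_wz^\alpha,\qquad
\Pr\Big[\min_{t\le T}\delta_t\le z\Big]\le2C_wTz^\alpha.\tag{8}$$

The set $P_T$ contains the ball about $x^*$ of radius $\min\{R-\|x^*\|,\ \min_{t\le T}\delta_t/2\}$. By (8), this radius is at least of order $T^{-1/\alpha}$ in probability, and it bounds every semi-axis from below. For every ellipsoid,

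$$\operatorname{rad}(E)\le\rho^n/(\text{shortest semi-axis})^{n-1}.\tag{9}$$

Together with Lemma 3.1, this proves

**Theorem 3.2** *Under (A1) and (A2), every semi-axis of the ellipsoid $E_T$ of Algorithm 2.2 is $\asymp T^{-1/\alpha}$. So is the diameter of $P_T$.* □

We turn to fixed bounds. For any quadratic of the form (2), define

$$g:=-q(x^*)=d_0(R^2-\|x^*\|^2)+\sum_td_t\delta_t,\qquad U:=\frac{\operatorname{tr}B}{g}.$$

Since $f=-\min q\ge g$, we have

$$M\succeq U^{-1}I.\tag{10}$$

Consider a step with any weight $\lambda$, and put $k:=\lambda/g=\theta/(gh)$ and $z:=\|a_t\|^2/U$. From $h\ge\|a_t\|^2/\operatorname{tr}B$ we get $z\le gh$. Therefore

$$\frac{U^+}U=\frac{1+kz}{1+k\delta_t},\qquad kz\le\theta,\qquad U^+\le\max\{U,1/\delta_t\}.\tag{11}$$

So $U$ increases only when the new constraint is nearly tight at $x^*$, in the sense that $\delta_t<z$.

**Lemma 3.3** *Let $b:=\alpha+1$. At a narrow step $t$ of Algorithm 2.1,*

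$$\mathbb E[U_t^b\mid\mathcal F_{t-1}]\le U_{t-1}^b+C .$$

**Proof.** We condition on $\mathcal F_{t-1}$, and assume by symmetry that $\xi\ge0$. Let $Y:=U^+/U$ and $k^*:=W^*/(gh)$. Then $k\le k^*$ and $k^*z\le W^*\le1/4$. By (8) and (11),

$$\mathbb E\max\{Y^b-1,0\}\le C_1z^\alpha\,k^*z,\tag{12}$$

where $C_1$ depends only on $\alpha$ and $C_w$. Fix $\Lambda>12$ so large that

$$c_w(\Lambda/6)^\alpha-C_w2^\alpha\ge12C_1 .$$

If $W^*\le\Lambda z$, then (12) is at most $C_1\Lambda z^b\le C_1\Lambda U^{-b}$, which proves the claim.

Suppose that $W^*>\Lambda z$, and consider the event

$$2z<1-w_t\le\Lambda z/6 .$$

By (A1), its probability is at least $12C_1z^\alpha$. On this event $\delta_t>2z$, and

$$W\ge W^*-3(1-w_t)\ge W^*/2 .$$

Lemma 2.3 then gives $k\ge k^*/6$, so that

$$1-Y^b\ge1-Y\ge\frac{kz}{1+2kz}\ge\frac{k^*z}{12}.$$

The loss on this event is at least the bound in (12). Hence $\mathbb EY^b\le1$. □

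Wide steps are rare. Let $N$ be their number up to time $T$. By (5) and Lemma 2.2(i), each has conditional expected gain at least $c$. By (10) and (11), the total gain is at most

$$C+n\ln\max\Big\{U_0,\ \max_{t\le T}1/\delta_t\Big\}.$$

By (8), this has expectation $O(\ln T)$. Thus $\mathbb EN=O(\ln T)$.

Let $\tau$ be the first wide step with $\delta_t<T^{-1/(2b)}$. Whether a step is wide is known before its noise is drawn, so

$$\Pr[\tau\le T]\le2C_wT^{-\alpha/(2b)}\,\mathbb EN=o(1).$$

By Lemma 3.3 and (11), the nonnegative process $Z_t:=U_t^b\,\mathbf 1\{\tau>t\}$ satisfies

$$\mathbb E[Z_t\mid\mathcal F_{t-1}]\le Z_{t-1}+C+\sqrt T\,\mathbf 1\{\text{step }t\text{ is wide}\}.$$

We stop it when it first reaches $K^bT$, or at time $T$. Optional stopping gives, for each fixed $K$,

$$\Pr\Big[\max_{t\le T}U_t\ge KT^{1/b}\Big]\le CK^{-b}+o(1).\tag{13}$$

Put $\Gamma:=T^{-1/(\alpha+1)}$. Call a time $t$ *regular* if

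$$U_t\le K/\Gamma\qquad\text{and}\qquad(\Gamma/K)I\preceq M_t\preceq K\Gamma I .$$

The first two inequalities are controlled by (13) and (10). The third follows, with a larger $K$, from (9), the monotonicity of $\rho_t$, and Lemma 3.1 at time $\lfloor T/4\rfloor$. Hence, for every $\eta>0$, there is a $K$ such that

$$\Pr[\text{every }t\in[T/4,T]\text{ is regular}]\ge1-\eta\quad\text{for all large }T.\tag{14}$$

In particular, we have shown

**Theorem 3.4** *Under (A1) and (A2), every semi-axis of the ellipsoid $E_T$ of Algorithm 2.1 is $\asymp T^{-1/(2\alpha+2)}$.* □

The center is more accurate than the ellipsoid certifies. For uniform noise, however, it achieves only the rate $T^{-1/2}$ familiar from least squares.

**Theorem 3.5** *Under (A1) and (A2), let $e_t$ be the difference between $x^*$ and the center of the ellipsoid $E_t$ of Algorithm 2.1. Then $T^{1/(\alpha+1)}\|e_T\|$ is bounded in probability and does not tend to zero in probability.*

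**Proof.** Fix $K$ as in (14), and allow constants to depend on it. For large $T$, a step taken from a regular time is narrow.

*Upper bound.* Let

$$\psi:=\ln(f/g)=-\ln(1-e^TM^{-1}e).$$

At a regular time, $f/g=U/\operatorname{tr}M^{-1}\le K^2$. Hence $\psi$ is bounded and lies within constant factors of $\|e\|^2/\Gamma$.

Since $g$ never decreases, $\psi^+-\psi\le\ln\varphi$. Lemma 2.3 and (A1) give $\mathbb EW\le C(|\xi|+\Gamma)^{\alpha+1}$. If $w_t$ has the sign of $\xi$ and $1-|w_t|\le|\xi|/2$, then $W\ge|\xi|$. Thus $\mathbb EW^2\ge c|\xi|^{\alpha+2}$. By Lemma 2.3 and Young's inequality, a step from a regular time satisfies

$$\mathbb E[\psi^+-\psi\mid\mathcal F_{t-1}]\le C\Gamma^{\alpha+1}-c|\xi|^{\alpha+2}/\Gamma.\tag{15}$$

In a block starting at a regular time $t$, the ellipsoid changes with probability $O(\Gamma^{\alpha/2})$, by the last assertion of Lemma 2.3. Apply (A2) in the direction of $e_t$. With probability at least $\omega/2$, some step of the block starts from the unchanged ellipsoid and has $|\xi|\ge\kappa\|e_t\|$.

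Choose $t_0\in[T/4,T/2]$ such that $p$ divides $T-t_0$. Let $\bar\psi_t$ equal $\psi_t$ if all times in $[t_0,t]$ are regular, and zero otherwise. Replacing $\psi$ by zero can only lower it. Sum (15) over a block and use $\|e\|^{\alpha+2}\ge\Gamma^\alpha\|e\|^2-\Gamma^{\alpha+2}$. This gives

$$\mathbb E[\bar\psi_{t+p}\mid\mathcal F_t]\le(1-c\Gamma^\alpha)\bar\psi_t+C\Gamma^{\alpha+1}.$$

Since $T\Gamma^\alpha=1/\Gamma$, iteration yields $\mathbb E\bar\psi_T\le C\Gamma+C\exp(-c/\Gamma)$. By (14), $\|e_T\|/\Gamma$ is bounded in probability.

*Lower bound.* Suppose that $t^{1/(\alpha+1)}\|e_t\|\to0$ in probability. Let $J:=\lceil\zeta\Gamma^{-\alpha}\rceil$ for a small constant $\zeta>0$, and let $t:=T-pJ=T-o(T)$. Take $\eta=1/4$ in (14). For each fixed $\varepsilon\le1$ and all large $T$, with probability at least $1/2$ the time $t$ is regular and $\|e_t\|\le\varepsilon\Gamma$. Condition on such a state.

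Until the ellipsoid changes, each step changes it with probability at most $C\Gamma^\alpha$. The first change has $\theta\le3|\xi|+\gamma\le C\|a\|\Gamma$. By (3) it moves the center by at most $C\Gamma$, and $M^+\preceq2M$. So a bound $C\Gamma^\alpha$ holds until the second change as well. The probability of two or more changes by time $T$ is therefore at most $C\zeta^2$.

On the other hand, apply (A2) in any fixed direction. A block that starts before the first change has, with probability at least $\omega/2$, a step from the unchanged ellipsoid with $\gamma\ge\kappa^2\Gamma/K$. By (5) with $z=\gamma/(4n)$ and Lemma 2.3, this step has $\theta\ge\gamma/(6n)$ with probability at least $c\Gamma^\alpha$. It then moves the center by at least $\theta|y|/(1+\theta)\ge c_0\Gamma$.

Hence, with probability at least $c\zeta-C\zeta^2$, there is exactly one change, and it moves the center by at least $c_0\Gamma$. Fix $\zeta$ so that this probability is positive, and take $\varepsilon<c_0/2$. Then $\|e_T\|\ge c_0\Gamma/2$ with probability bounded away from zero, a contradiction. □

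## 4 Variant Algorithms

Fixed bounds have a practical attraction: as noted in [9], $E(d)$ contains the feasible set however inaccurately the nonnegative weights are computed. We now ask how much better weights can achieve. We first allow all of them to be chosen after the data are seen.

**Theorem 4.1** *Under (A1) and (A2), the infimum of $\operatorname{rad}(E(d))$ over all $d_0,\ldots,d_T\ge0$ with $B$ nonsingular is $\asymp T^{-1/(2\alpha)}$.*

**Proof.** For every $d$, we have $U\le\max\{U_0,\max_{t\le T}1/\delta_t\}$, where $U_0=n/(R^2-\|x^*\|^2)$. The lower bound follows from (8) and (10).

For the upper bound, let $z:=KT^{-1/\alpha}\le1/2$, and fix a finite $(\kappa/4)$-net of the unit sphere. For each $v$ in the net, every block has conditional probability at least $\omega c_wz^\alpha$ of containing an index with

$$|w_t|\ge1-z,\qquad w_tv^Ta_t\ge\kappa/2 .$$

With probability at least $1-C\exp(-cK^\alpha)$, such an index $t\le T$ exists for every $v$. The convex hull of the corresponding vectors $w_ta_t$ then contains the ball of radius $\kappa/4$ about the origin.

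Express each of the $2n$ signed coordinate vectors of length $\kappa/4$ as a convex combination of these vectors. Let $d$ be the average of the $2n$ coefficient vectors, with $d_0=0$. Then $\sum_td_tw_ta_t=0$, so the center is $x^*$ and $f=g\le2z$. Jensen's inequality gives $B\succeq\kappa^2I/(16n)$. Hence $M\preceq(32nz/\kappa^2)I$. □

A recursive algorithm does not revise old weights. It produces one sequence $d_0=1,d_1,d_2,\ldots$, and $E_T$ is defined by the terms up to $d_T$. This includes rules with forgetting factors, since scaling $q$ does not change its ellipsoid.

The following rule shows what is possible in this class. It accepts only constraints that are nearly tight, and it keeps their signed normals nearly balanced. It uses Algorithm 2.2 to select constraints, but its own quadratic involves only the original bounds.

**Algorithm 4.1**

Run Algorithm 2.2 alongside, and call its ellipsoids $E'_t$. Start with $q(x)=\|x\|^2-R^2$ and the vector $m=0$. For stages $N=1,2,\ldots$, do the following.

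- If $\|m\|\ge N^2/\kappa$, set $v=-m/\|m\|$ (a *balancing* stage). Otherwise let $v$ be a unit eigenvector for the smallest eigenvalue of $B$ (a *growth* stage).
- Give weight zero to arriving constraints until, for some $\sigma=\pm1$,
 $$\sigma v^Ta_t\ge\kappa\quad\text{and}\quad\sigma(r_t-a_t^Tx)\ge1-N^{-2}\ \text{ for all }x\in E'_{t-1}.$$
- Set $d_t=N^2$ and $m\leftarrow m+d_t\sigma a_t$. □

**Theorem 4.2** *Assume (A1) and (A2), and let $\beta:=1/(2\alpha+1)$. Almost surely:*

*(i) every sequence of nonnegative weights with $d_0=1$, even one chosen with knowledge of $x^*$ and of all the data, satisfies $\limsup_TT^\beta\operatorname{rad}(E_T)\ge c$, where $c>0$ depends only on $\alpha$ and $C_w$;*

*(ii) Algorithm 4.1 satisfies $\operatorname{rad}(E_T)=O(T^{-\beta})$.*

**Proof.** (i) Fix $\varepsilon>0$ with $8C_w\varepsilon^{2\alpha+1}<\beta$, and let

$$S_T:=\sum_{t\le T}t^{-\beta}\,\mathbf 1\{\delta_t\le\varepsilon^2t^{-2\beta}\}.$$

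By (8), the $t$-th term has conditional mean at most $2C_w\varepsilon^{2\alpha}/t$ and conditional variance $O(t^{-1-\beta})$. The martingale convergence theorem gives

$$S_T\le2C_w\varepsilon^{2\alpha}\ln T+O(1)$$

almost surely. This event does not involve the weights.

Suppose that some sequence of weights has $\operatorname{rad}(E_{t-1})\le\varepsilon t^{-\beta}$ for all large $t$. By (10), $U_{t-1}\ge t^{2\beta}/\varepsilon^2$. By (11), $U$ can then increase at step $t$ only if $\delta_t\le\varepsilon^2t^{-2\beta}$, and only by a factor of at most $1+\theta$.

At such a step $|y|\ge1/2$ for large $t$. The old and new centers both lie within $\varepsilon t^{-\beta}$ of $x^*$, so (3) gives $\theta|y|/(1+\theta)\le2\varepsilon t^{-\beta}$. Hence $\theta\le8\varepsilon t^{-\beta}$ for large $t$, and

$$2\beta\ln T\le\ln U_T+O(1)\le8\varepsilon S_T+O(1)\le16C_w\varepsilon^{2\alpha+1}\ln T+O(1).$$

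This contradicts the choice of $\varepsilon$.

(ii) We first bound the duration of the stages. Apply Lemma 3.1, (8) and the Borel–Cantelli lemma along the times $2^j$. For each $\eta>0$, almost surely and for all large $t$, the ellipsoid $E'_t$ has $\rho_t\le t^{-1/\alpha+\eta}$ and shortest semi-axis at least $t^{-1/\alpha-\eta}$. By (9),

$$\operatorname{rad}(E'_t)\le t^{-1/(\alpha+1/4)}\quad\text{for all large }t.$$

Thus every stage ends. For large $N$, the auxiliary radius is at most $N^{-2}/4$ after time $(4N^2)^{\alpha+1/4}$. From then on, stage $N$ accepts any constraint with $\sigma v^Ta_t\ge\kappa$ and $\sigma w_t\ge1-N^{-2}/2$.

The wait for such a constraint is conditionally dominated by $p$ times a geometric variable of mean $O(N^{2\alpha})$. By the strong law for martingales, stage $N$ almost surely ends by time $O(N^{2\alpha+1})$. It remains to show that the radius after stage $N$ is $O(1/N)$.

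A balancing stage of weight $d$ lowers $\|m\|^2$ by at least $\kappa d\|m\|$, and so lowers $\|m\|$ by at least $\kappa d/2$. A growth stage raises $\|m\|$ by at most $d$. After stage $N$, therefore, $\|m\|\le(1+1/\kappa)N^2$, and the growth stages have total weight at least $cN^3$. It follows that at least $cN$ growth stages have weight at least $cN^2$ each.

Let $D:=(\det B)^{1/n}\ge1$. A growth stage multiplies $\det B$ by at least

$$1+d\kappa^2/\lambda_{\min}(B)\ge1+d\kappa^2/D .$$

It thus increases $D$ by at least $c\min\{d,D\}$. The first $O(\ln N)$ of the stages just counted bring $D$ to order $N^2$, and each later one adds order $N^2$. Hence $D\ge cN^3$. Since $\operatorname{tr}B\le n+N^3$, we get $\lambda_{\min}(B)\ge cN^3$.

Every accepted constraint has $d_t|w_t-\sigma|\le1$. So $g\le R^2+2N$, and the vector

$$\tfrac12\nabla q(x^*)=x^*-\sum_td_tw_ta_t$$

has norm $O(N^2)$. Consequently

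$$f=g+\tfrac14\nabla q(x^*)^TB^{-1}\nabla q(x^*)=O(N),$$

and $M\preceq O(N^{-2})I$. □

With updated bounds, a prescribed accuracy can be reached with explicit constants. We use the familiar shallow cut, and skip directions in which the ellipsoid is already thin.

**Algorithm 4.2**

Let $0<\varepsilon\le\min\{1,R\}$. Start from the ball of radius $R$, and stop when $\operatorname{rad}(E)\le\varepsilon$. Ignore constraint $t$ unless

$$\sqrt\gamma\ge\kappa\varepsilon\quad\text{and}\quad|r_t-a_t^Tx_c|\ge1-\frac{\sqrt\gamma}{2n}.$$

In that case take $\theta=1/(5n)$. Use the interval $a_t^Tx_c+\sqrt\gamma\,[-1,1/(2n)]$ if $r_t\le a_t^Tx_c$, and its reflection about $a_t^Tx_c$ otherwise. □

**Theorem 4.3** *Assume (A2) and only the lower bound in (A1). Algorithm 4.2 maintains $E_t\supseteq P_t$ and changes its ellipsoid at most*

$$J:=20n^2\ln\frac{2R^2}{\kappa^2\varepsilon^2}$$

*times. With probability at least $1-\eta$, it stops after at most*

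$$p\left\lceil\frac{2J+8\ln(1/\eta)}{\omega c_w}\Big(\frac{2n}{\kappa\varepsilon}\Big)^\alpha\right\rceil$$

*constraints.*

**Proof.** The interval used contains $a_t^Tx$ for every $x\in E$ that satisfies constraint $t$. This proves the inclusion. By (7), an update has $\varphi\ge1+\theta/(2n)$, so

$$\operatorname{tr}(M^+)^{-1}\le\frac{\operatorname{tr}M^{-1}+\theta/(\kappa\varepsilon)^2}{1+\theta/(2n)}.$$

By induction, $\operatorname{tr}M^{-1}\le2n/(\kappa\varepsilon)^2$, and hence $\det M\ge(\kappa^2\varepsilon^2/2)^n$. Each update gains at least $1/(20n)$, as in Lemma 2.2. There are therefore at most $J$ updates.

While $\operatorname{rad}(E)>\varepsilon$, apply (A2) to a longest axis and then use (5). Each block contains an update with conditional probability at least $\omega c_w(\kappa\varepsilon/(2n))^\alpha$. Comparison with a binomial variable and Chernoff's bound finish the proof. □

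Finally, we return to the finite systems of [3, 9]. There $E(d)$ has no initial ball term, a constraint may be used repeatedly, and the aim is a feasible center. Let $\mu:=2^{-L}$ with $L\ge1$, and consider

$$\frac\mu2\le\mu x_1+x_2\le2+\frac\mu2,\qquad
\frac\mu2\le\mu x_1-x_2\le2+\frac\mu2,\qquad-1\le x_1\le1.\tag{16}$$

The input length is $O(L)$, and the solution set is a triangle of area $\mu/4$. With bound updates, the algorithm of [9] finds a solution in $O(L)$ steps.

**Theorem 4.4** *Keep the bounds in (16) fixed and start from $d=(1,1,1)$. Suppose that each step increases one weight and does not increase the volume of $E(d)$. However the indices and step lengths are chosen, $\Omega(2^{L/4})$ steps are needed to obtain a feasible center.*

**Proof.** Scale the weights after each step so that $d_3=1$, and let $D:=d_1+d_2$. All three half-widths are $1$. The first coordinate of $\nabla q(x_c)=0$ reads

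$$(x_c)_1=\mu\sum_{j=1}^2d_j(r_j-a_j^Tx_c).$$

A feasible point has $x_1\ge1/2$. So a feasible center requires $D\ge1/(2\mu)$.

Suppose that $D\le1/(2\mu)$. Then $\det B=D+4\mu^2d_1d_2$ lies in $[D,2D]$. For $j=1,2$,

$$h=\frac{\partial\ln\det B}{\partial d_j}\in\Big[\frac1{2D},\frac2D\Big].$$

The quantity $\det M=f^2/\det B$ starts at no more than $9/2$ and never increases. Thus $f\le3\sqrt D$. Also $f\ge-q(1/2,0)=3/4$, so $D\ge1/16$ and

$$\gamma=fh\le6/\sqrt D\le24 .$$

Consider a step on $d_1$ or $d_2$. The ellipsoid meets the slab, so $\theta_0\le2\sqrt\gamma+\gamma$. The condition $G\ge0$ gives

$$\varphi-1\le\sqrt{1+\theta}-1\le\frac\theta{\sqrt{1+\theta}} .$$

By (6), $\theta-\theta_0\le\gamma\sqrt{1+\theta}\le\gamma+\gamma^2/2+\theta/2$. Hence

$$\theta\le2\theta_0+2\gamma+\gamma^2\le CD^{-1/4},$$

with an absolute constant $C$. The increment of $D$ is $\theta/h\le2CD^{3/4}$, so $D^{1/4}$ increases by at most $C/2$. A step on $d_3$, followed by scaling, decreases $D$. Reaching $D\ge1/(2\mu)$ therefore takes $\Omega(\mu^{-1/4})$ steps. □

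Theorem 4.4 does not cover methods that also decrease weights, such as those of [14]. We have also not determined the sharp dependence on $n$ in Theorems 3.2 and 3.4, or whether the rescaled center error in Theorem 3.5 has a limiting distribution.
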